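# On Optimal Black-Box Approximate Counting for Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the probability of a monotone event within a small relative error is a basic task in reliability analysis, probabilistic databases and model counting. The usual techniques need either an explicit DNF formula or a SAT solver. We study the problem when the function can only be evaluated, and determine its randomized query complexity up to a subexponential factor. The result covers decreasing functions of $n$ variables under every product distribution in which each variable is false with at least inverse-polynomial probability. For the uniform distribution the complexity is $b^{\,n+o(n)}$ with $b\approx1.0873$. To our knowledge, the best previous general bound was $2^{n/2}$. We also show that algorithms that fix their queries in advance have complexity $(5/4)^{n+o(n)}$. Our algorithm hashes each solution to one of its subsets and counts the resulting cells stochastically, with the Kruskal–Katona theorem in place of 2-universality. It uses polynomial space and gives approximate counters with base $1.088$ for monotone circuits, Horn formulas of any width, and connected induced subgraphs.

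## 1 Introduction

Many counting problems ask for the probability of a monotone event. A system that has failed remains failed when more components are removed, and a positive database query remains true when tuples are added. Such an event is described by a monotone DNF formula, but the formula often has exponentially many cubes and is never written down. What is available is a procedure that evaluates it. The probability may be exponentially small, so the estimate should have small relative error.

The two standard approaches need more than evaluation. The Monte Carlo algorithm of Karp, Luby and Madras [13] needs the cubes. Hashing-based counters [4, 18] need a solver for the formula conjoined with XOR constraints, and these constraints destroy monotonicity. A polynomial-time algorithm is unlikely, since approximately counting independent sets is already NP-hard [8].

Meel, Shrotri and Vardi [15] showed that hashing matches Monte Carlo for explicit DNF formulas, up to polylogarithmic factors. They hash an enlarged space instead of the assignments, and they estimate the size of a cell instead of computing it. They suggested that both ideas could apply to other classes of constraints. For implicitly given formulas this leads to two questions. *How many evaluations are needed to approximate the probability of a monotone event? Is exploring cells more powerful than drawing independent samples?*

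We answer both. Let variable $i$ be true independently with probability $q_i$, where $0<q_i\le1-n^{-c}$ for a constant $c$, and call this distribution $\mu$. We define an explicit quantity $\Gamma(\mu)$ and prove that the worst-case number of evaluations needed for a decreasing event, at constant accuracy, is
$$\Gamma(\mu)\cdot2^{\pm O(\sqrt n\log^2n)} .$$
Increasing events are handled by negating all variables. When every $q_i$ equals a constant $q$, the complexity is $b(q)^{n+o(n)}$ for an explicit base $b(q)$. With $h$ the binary entropy function,
$$\log_2 b(1/2)=\max_{0<\rho\le1/2}\;h(\rho)\Bigl(1-h\bigl(\rho/h(\rho)\bigr)\Bigr).$$
Numerically, $b(0.1)\approx1.014$, $b(1/2)\approx1.0873$ and $b(0.9)\approx1.26$. For the uniform distribution, the optimal base among algorithms that fix their queries in advance is $5/4$. Exploring cells is therefore exponentially better than importance sampling from any fixed proposal.

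The algorithm has three ingredients.

1. *Deletion hashing* sends a solution to the subset left after deleting random elements. A cell can be explored upward by evaluations alone. This hash is far from 2-universal, but a robust Kruskal–Katona inequality shows that it spreads the solutions over many cells.
2. A comparison argument shows that no decreasing event is much harder to count than a single hidden cube.
3. A branching process counts the cells stochastically.

The lower bounds concern the query model. We do not claim that the dependence on the tolerance is optimal, and we have not optimized the subexponential factor.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 develops the algorithm, Section 5 gives its analysis and the matching lower bound, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### Monotone functions and counting

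We identify an assignment with its set $x\subseteq[n]$ of true variables. A family $S\subseteq2^{[n]}$ is a *down-set* if it contains all subsets of its members. Equivalently, it is a union of *cubes* $2^F$. A *query* asks whether a given set belongs to $S$. One query tells whether $S$ is empty, so our algorithms assume that it is not.

Throughout, $c$ is a fixed constant and the $q_i$ are rationals with $0<q_i\le1-n^{-c}$. Put
$$\lambda_i=\frac{q_i}{1-q_i},\qquad w(x)=\prod_{i\in x}\lambda_i,\qquad Z(S)=\sum_{x\in S}w(x).$$
Since $\mu(S)=Z(S)\prod_i(1-q_i)$, it suffices to approximate $Z(S)$. For the uniform distribution, $Z(S)=|S|$.

An *$(\varepsilon,\delta)$-approximation*, for $0<\varepsilon\le1$, lies in $[Z(S)/(1+\varepsilon),(1+\varepsilon)Z(S)]$ with probability at least $1-\delta$. Query complexity is measured in the worst case, with $\delta=1/3$.

Logarithms are to base 2. We write $H$ for Shannon entropy, $h$ for binary entropy and $D(\cdot\|\cdot)$ for binary relative entropy. Algorithms may flip coins of rational bias. For $\alpha\ge0$, $\langle\alpha\rangle$ denotes a fresh random integer in $\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ with mean $\alpha$. Its variance is at most $\alpha$.

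### Classes and types

Round each $1+\lambda_i$ up to an integer power of $1+1/\lceil\sqrt n\rceil$. This divides $[n]$ into nonempty *classes* $I_1,\dots,I_L$, where the variables in $I_l$ have rounded value $1+\gamma_l$. Since $1+\lambda_i\le n^c$, we have $L=O(\sqrt n\log n)$.

The *type* of $x$ is the vector $(|x\cap I_l|)_{l\le L}$, and $\mathbf n$ is the type of $[n]$. The letters $j,k,r,N$ denote types, which we compare coordinatewise. We write
$$\binom Nj=\prod_l\binom{N_l}{j_l},\qquad\gamma^j=\prod_l\gamma_l^{j_l},\qquad\bar Z(S)=\sum_{x\in S}\gamma^{\mathrm{type}(x)}.$$
There are at most $M=(n+1)^L$ types. Both $M$ and $\Lambda=\prod_l(1+\gamma_l)$ are $2^{O(\sqrt n\log^2n)}$.

**Lemma 1.** *Every down-set satisfies $Z(S)\le\bar Z(S)\le e^{\sqrt n}Z(S)$.*

### The complexity parameter

Let
$$W_N(j)=\binom Nj\gamma^j,\qquad W(j)=W_{\mathbf n}(j),\qquad C(N)=\prod_l(1+\gamma_l)^{N_l}.$$
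If $F$ has type $N$, then $C(N)$ is the rounded weight of the cube $2^F$, and $W_N(j)$ is the part carried by its sets of type $j$. Define
$$\Gamma=\Gamma(\mu)=\max_{N\le\mathbf n}\ \min_{r\le N}\ \frac{\max\{W(r),\,C(N)\}}{W_N(r)}.\tag{1}$$
This number can be computed by examining $M^2$ pairs of types.

To interpret (1), suppose we look for a hidden cube of type $N$ by sampling sets of type $r$. About $W(r)/W_N(r)$ samples are needed to hit it. If the other solutions weigh as much as the cube, exploring the cells of these samples costs about $C(N)/W_N(r)$.

## 3 Related Work

For a union of sets that can each be measured, sampled and tested, Bringmann et al. [3] proved that the algorithm of [13] is query-optimal. In our setting only the union can be tested. Dueñas-Osorio et al. [7] apply XOR-based hashing to network reliability with the help of a SAT solver.

Exponential-time approximate counting has been studied for $k$-SAT by Thurley [19] and by Schmitt and Wanka [16], and for independent sets by Goldberg, Lapinskas and Richerby [11]. The closest general result is that of Clinch, Gaspers, Mackenzie and Wang [6], described below. A recent preprint [20] reports subexponential exact counting for constraints of bounded arity, so we claim no improvement for such problems. Our bounds apply to arbitrary monotone predicates.

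Sampling a small subset of an unknown set is also the first step of monotone local search [10]. Esmer et al. [9] prove matching oracle bounds for approximate optimization by hiding a random set. Our lower bound follows that pattern.

We use several known tools. Lemma 3 is a multi-class form of the entropic Kruskal–Katona theorem of Chao and Yu [5]. Lemma 5 uses the blowing-up method [1]. Estimation by random branching goes back to splitting [12], Knuth's tree estimator [14] and "go with the winners" [2]. That a rough counter for a self-reducible problem can be made accurate is due to Sinclair and Jerrum [17]. Our contribution is a way to start and run the branching that is optimal over all down-sets.

### 3.1 Enumeration and Sampling

The framework of [6, 19] lists solutions up to a cutoff and switches to uniform sampling if the cutoff is reached. For a down-set under the uniform distribution, the cutoff $2^{n/2}$ gives $2^{n/2}\mathrm{poly}(n)$ queries at constant accuracy.

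Before presenting our algorithm, we determine how far sampling alone can go. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and consider down-sets under the uniform distribution.*

1. *The non-adaptive randomized query complexity of approximating $|S|$ is $(5/4)^{n+o(n)}$.*
2. *Every deterministic algorithm, adaptive or not, needs at least $2^{n/2-3}$ queries.*

## 4 An Optimal Counter for Monotone Functions

### 4.1 Deletion Hashing

Fix types $j\le k$. We hash a set $X$ of type $k$ to a uniformly random subset $Y\subseteq X$ of type $j$. As in the Symbolic Hashing of [15], the objects being partitioned are pairs, here a solution and a sequence of deletions. In a down-set, every set between $Y$ and $X$ is a solution. The cell of $Y$ can therefore be explored by adding one element at a time.

We need to show that the hash values do not concentrate on a few cells. Write $x^l=x\cap I_l$ and $x^{<l}=(x^1,\dots,x^{l-1})$. For $k\le N\le\mathbf n$, a family $A$ of sets of type $k$ is *$N$-bounded* if, for every $l$, each value of $x^{<l}$ occurs in $A$ with at most $\binom{N_l}{k_l}$ values of $x^l$. Such a family has at most $\binom Nk$ members, and its subfamilies are also $N$-bounded.

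**Lemma 3.** *Let $A$ be a nonempty $N$-bounded family of type $k$. Let $X$ be uniform in $A$, and let $Y$ be a uniform subset of $X$ of type $j\le k$. Then*
$$2^{H(Y)}\ \ge\ |A|\binom Nj\Big/\binom Nk.$$

A *core* of $S$ is an $N$-bounded family $A\subseteq S$ of type $k$, for some $k$ and $N$, such that
$$\bar Z(A)\ge\bar Z(S)/M^2\qquad\text{and}\qquad|A|\ge\binom Nk\Big/M^2 .$$

**Lemma 4.** *Every nonempty family has a core.*

The next lemma replaces 2-universality. Up to a subexponential factor, a core is spread over as many cells as a cube of type $N$. Put
$$\Delta=\bigl\lceil\sqrt{2n\ln(4n+4)}\,\bigr\rceil,\qquad J=4(n+1)^2M^2n^{2\Delta}.$$

**Lemma 5.** *Let $A$ be a core, and let $X$ and $Y$ be as in Lemma 3. If $\mathcal Q$ is a family of fewer than $\binom Nj/J$ sets of type $j$, then $\Pr[Y\in\mathcal Q]\le1/(2n+2)$.*

### 4.2 Choosing the Cells

Definition (1) mentions only cubes. The following comparison shows that it provides a good starting type for every down-set.

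**Lemma 6.** *Let $A$ be a core of a down-set $S$, with types $k$ and $N$. There is a type $r\le k$ such that, for all $r\le j\le k$,*
$$W(r)+\bar Z(S)\ \le\ 2M^6\Lambda\,\Gamma\;W_N(j).$$

The algorithm does not know the core, so it tries all pairs $r\le k$.

### 4.3 Stochastic Cell Counting by Branching

Given $r\le k$, fix types $r=j^0,j^1,\dots,j^m=k$ such that $j^t$ is obtained from $j^{t-1}$ by adding 1 to one coordinate $l_t$. Let $d_t$ be the $l_t$-th coordinate of $j^t$. Note that $m\le n$. Set
$$T=\bigl\lceil64(n+1)\,J\,M^6\Lambda\,\Gamma\bigr\rceil=\Gamma\cdot2^{O(\sqrt n\log^2n)}.$$
Algorithm 1 tests a guess $G$ for $\bar Z(S)$. A *particle* is a copy of a member of $S$. Its *lineage* is the chain of sets formed by its ancestors and itself.

> **Algorithm 1: $\mathsf{Grow}(r,k,G)$**
>
> 1. Let $\kappa=T/(W(r)+G)$.
> 2. Repeat $T$ times: with probability $W(r)/(W(r)+G)$, draw a uniform set of type $r$, and put it in generation 0 if it belongs to $S$.
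> 3. For $t=1,\dots,m$, for each particle $z$ in generation $t-1$, and for each $e\in I_{l_t}\setminus z$ with $z\cup\{e\}\in S$, put $\langle\gamma_{l_t}/d_t\rangle$ copies of $z\cup\{e\}$ in generation $t$.
> 4. Stop and *accept* as soon as the total number of particles created reaches $\kappa G/(4M^2)$. If this never happens, *reject*.

Since $\kappa G\le T$, a call makes at most $(n+1)T$ queries. Processing the particles depth first takes polynomial space.

The *deletion chain* from a set of type $j^t$ removes a uniform element of class $l_t$, then one of class $l_{t-1}$, and so on down to type $r$. The branching process reverses this chain.

**Lemma 7.** *Run $\mathsf{Grow}$ without stopping early. Let $z_0\subset\dots\subset z_t\in S$ have types $j^0,\dots,j^t$. The expected number of particles with this lineage is $\kappa\gamma^{j^t}$ times the probability that the deletion chain from $z_t$ is this chain. In particular, the expected number of copies of $z_t$ is $\kappa\gamma^{j^t}$.*

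We use the following variance bound twice.

**Lemma 8.** *Consider generations $0,\dots,m$ of particles, each with a value in $[0,v]$. Suppose that the total values $V_0,\dots,V_m$ of the generations form a martingale. Suppose also that, given the past, each generation is produced by independent trials of two kinds:*

1. *trials that produce at most one particle;*
2. *trials that choose a number $\alpha$ and a particle of value $u$, where $\alpha u$ is determined by the past, and produce $\langle\alpha\rangle$ copies of it.*

*Then $\mathrm{Var}[V_m]\le(m+1)\,v\,\mathsf E[V_0]$.*

### 4.4 The Full Algorithm

Let $\mathsf{Test}(G)$ run $\mathsf{Grow}(r,k,G)$ for all pairs $r\le k$, and accept if any call accepts.

> **Algorithm 2: $\mathsf{RoughCount}(S,\delta')$**
>
> 1. For each power of two $G$ with $1\le G\le C(\mathbf n)$, run $\mathsf{Test}(G)$ independently $\Theta(\log(n/\delta'))$ times and take the majority.
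> 2. Return the largest accepted $G$, or 1 if there is none.

We will see that the result is within a factor $K=\lceil16M^4e^{\sqrt n}\rceil$ of $Z(S)$. To remove this factor, we branch a second time, now on the variables and with the exact weights.

A *node* is a pair $(i,x)$ with $0\le i\le n$, $x\subseteq[i]$ and $x\in S$. Define
$$S_{i,x}=\{y\subseteq[n]\setminus[i]:x\cup y\in S\},\qquad Z_{i,x}=w(x)\,Z(S_{i,x}).$$
For $i<n$, the children of $(i,x)$ are $(i+1,x)$ and, if it is a node, $(i+1,x\cup\{i+1\})$. Their $Z$-values sum to $Z_{i,x}$. Also $Z_{0,\emptyset}=Z(S)$ and $Z_{n,x}=w(x)$.

Each $S_{i,x}$ is a nonempty down-set in $2^{[n]}$, and a query to it costs at most one query to $S$. A *fresh label* for $(i,x)$ is $w(x)\cdot\mathsf{RoughCount}(S_{i,x},\delta')$, computed with new random bits.

> **Algorithm 3: $\mathsf{MonotoneCount}(S,\varepsilon,\delta)$**
>
> 1. If $\varepsilon<2^{-n}$, return $Z(S)$ by exhaustive search.
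> 2. Let $R=\lceil80(n+1)K^2/\varepsilon^2\rceil$, $P=20(n+1)K^2R$ and $\delta'=1/(20(2P+1))$.
> 3. Compute a fresh label $U_0$ for $(0,\emptyset)$, and place $R$ particles with this label there.
> 4. For each particle, with label $U$, and each child of its node, compute a fresh label $U'$ for the child and place $\langle U'/U\rangle$ particles with label $U'$ there.
> 5. The estimate is $(U_0/R)\sum w(x)/U$, summed over the particles at nodes $(n,x)$, where $U$ is the particle's label. If more than $P$ particles are ever created, stop and use the estimate 0.
> 6. Repeat steps 3–5 independently $\Theta(\log(2/\delta))$ times and return the median.

## 5 Analysis

The main step is the correctness of the test.

**Lemma 9.** *If $G\ge16M^4\bar Z(S)$, then $\mathsf{Test}(G)$ accepts with probability at most $1/4$. If $G\le\bar Z(S)$, it accepts with probability at least $3/4$.*

**Theorem 10.** *Fix $c$, and let $\mu$ be a product distribution with $0<q_i\le1-n^{-c}$. For every down-set $S$, $\mathsf{MonotoneCount}$ returns an $(\varepsilon,\delta)$-approximation of $Z(S)$ using*
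$$\Gamma(\mu)\cdot2^{O(\sqrt n\log^2n)}\cdot\varepsilon^{-2}\log(2/\delta)$$
*queries. Its running time obeys the same bound up to polynomial factors, and it uses polynomial space.*

The bound is tight for each such distribution separately.

**Theorem 11.** *For every $\mu$ as in Theorem 10, a randomized algorithm that approximates $\mu(S)$ within a factor 2 with probability $2/3$, for all down-sets $S$, needs $\Gamma(\mu)\cdot2^{-O(\sqrt n\log^2n)}$ queries.*

**Corollary 12.** *Fix $q\in(0,1)$ and $\varepsilon\in(0,1]$, and let every $q_i$ equal $q$. The randomized query complexity of approximating the probability of a down-set is $b(q)^{n+o(n)}$, where*
$$\log b(q)=\max_{0<\rho\le q}\Bigl[h(\rho)-f_q(\rho)\,h\bigl(\rho/f_q(\rho)\bigr)\Bigr],\qquad f_q(\rho)=1-\frac{D(\rho\|q)}{\log\frac1{1-q}}.$$

The upper bound also extends to some families that are not monotone.

**Corollary 13.** *Each of the following numbers has an $(\varepsilon,\delta)$-approximation in polynomial space and in time $1.088^n\varepsilon^{-2}\log(2/\delta)$ times a polynomial in the input length:*

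1. *the size of a down-closed or up-closed family on $n$ elements with a polynomial-time membership test, such as the solutions of a monotone circuit, the hitting sets of a hypergraph, or the dominating sets of a graph;*
2. *the number of models of a Horn formula with $n$ variables and clauses of any width;*
3. *the number of connected induced subgraphs of an $n$-vertex graph.*

## 6 Conclusion

We determined, up to a subexponential factor, how many evaluations are needed to estimate the probability of a decreasing event, for every product distribution with $0<q_i\le1-n^{-c}$. The hardest instances consist of one hidden cube and a known family of decoys. The optimal algorithm uses the two ideas of [15], hashing an enlarged space and counting cells stochastically. Under the uniform distribution it is exponentially faster than any non-adaptive sampler.

We leave three questions open. The first is the exact complexity for exponentially small $\varepsilon$. The second is whether the analysis extends to variables with more than two ordered values. The third is whether the subexponential overhead can be made polynomial, which would matter for an implementation.

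## Appendix

### Proof of Lemma 1

As a function of one weight, $Z(S)=Z_0+\lambda_iZ_1$, where $0\le Z_1\le Z_0$ because $S$ is a down-set. Raising $\lambda_i$ to $\gamma$ therefore multiplies $Z(S)$ by a factor between 1 and $(1+\gamma)/(1+\lambda_i)$. For our rounding this factor is at most $1+1/\sqrt n$. Round the $n$ weights one at a time. ∎

### Proof of Theorem 2

There is one class here, so types are integers. We use Lemma 3, which is proved independently below.

*Non-adaptive upper bound.* Let $S_k$ consist of the members of $S$ of size $k$. Estimate each $|S_k|$ by sampling uniform $k$-sets, and add the estimates.

Put $\eta=\varepsilon/(100(n+1))$. The levels with $|S_k|<\eta|S|$ contain at most $\varepsilon|S|/100$ sets in total. By Markov's inequality, their estimates sum to at most $\varepsilon|S|/10$ with probability at least $0.9$.

For any other level, let $N\ge k$ be the least integer with $\binom Nk\ge|S_k|$. Then $\binom Nk\le n|S_k|$, and Lemma 3 gives $|S_j|\ge\binom Nj/n$ for all $j\le k$.

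- If $N\ge2k$, then $|S_k|\ge\binom{2k}k/n$.
- If $N<2k$, summing over $j\le k$ gives $|S|\ge2^{N-1}/n$. Hence $\binom Nk\ge|S_k|\ge\eta2^{N-1}/n$, and Hoeffding's inequality forces $2k\le N+O(\sqrt{n\log n})$.

In both cases $|S_k|\ge4^k2^{-o(n)}$. Since $\binom nk4^{-k}\le(5/4)^n$, the level has density at least $(4/5)^n2^{-o(n)}$. By the Chernoff bound, $(5/4)^{n+o(n)}$ samples estimate all these levels within $1\pm\varepsilon/10$ with probability $1-o(1)$.

*Non-adaptive lower bound.* Let $F$ be a uniform set of size $N=\lfloor2n/5\rfloor$, and put $r=\lfloor N/2-2\sqrt N\rfloor$. By Chebyshev's inequality, $2^F$ is at least 16 times larger than $\{y\subseteq F:|y|\le r\}$. These two down-sets give different answers only to subsets of $F$ of size greater than $r$. A query chosen independently of $F$ is such a subset with probability at most
$$\binom Nr\Big/\binom nr=2^{(2/5-h(1/5))n+o(n)}=(4/5)^{n+o(n)}.$$
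The algorithm must make such a query with probability at least $1/3$.

*Deterministic lower bound.* Run an algorithm making $\tau$ queries on $S=\{x:|x|\le n/2\}$. Let $S'$ consist of all subsets of the queries answered positively. Then $S'$ gives the same answers as $S$, and $|S'|\le\tau2^{n/2}$. Correctness on both inputs requires $|S'|\ge|S|/4\ge2^{n-3}$. ∎

### Proof of Lemma 3

Fix a class $l$ and write $U=X^{<l}$. List $X^l$ in uniformly random order as $e_1,\dots,e_{k_l}$, and put $s_i=2^{H(e_i\mid e_{<i},U)}$.

We first prove the inequality $s_i\ge s_{i+1}+1$ of [5]. Using an independent coin, let $\xi$ equal $e_i$ with probability $\alpha=1/(1+s_{i+1})$, and $e_{i+1}$ otherwise. Given $(e_{<i},U)$, the variables $\xi$ and $e_i$ have the same law. Given $e_i$, the value of $\xi$ reveals the coin. Therefore
$$\log s_i=H(\xi\mid e_{<i},U)\ge H(\xi\mid e_{\le i},U)=h(\alpha)+(1-\alpha)\log s_{i+1}=\log(1+s_{i+1}).$$

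For $0\le p\le k_l$, define
$$\phi(p)=\log\binom{N_l}p-H(\{e_1,\dots,e_p\}\mid U)=\sum_{i\le p}\log\frac{N_l-i+1}{s_i}.$$
Since $s_i+i$ is nonincreasing, all negative summands come before all positive ones. Hence $\phi(j_l)\le\max\{\phi(0),\phi(k_l)\}$. Now $\phi(0)=0$, and $\phi(k_l)\ge0$ because $A$ is $N$-bounded. Thus
$$\log\binom{N_l}{j_l}-H(Y^l\mid X^{<l})\ \le\ \log\binom{N_l}{k_l}-H(X^l\mid X^{<l}).$$

Given $X^{<l}$, the variables $Y^{<l}$ and $Y^l$ are independent. So $H(Y^l\mid Y^{<l})\ge H(Y^l\mid X^{<l})$. Summing over $l$ and applying the chain rule gives
$$\log\binom Nj-H(Y)\le\log\binom Nk-\log|A|.\qquad∎$$

### Proof of Lemma 4

Choose $k$ so that the family $S_k$ of members of type $k$ has $\bar Z(S_k)\ge\bar Z(S)/M$. For $x\in S_k$, let $p_l(x)$ be the probability of $x^l$ given $x^{<l}$ under the uniform distribution on $S_k$. Then $\prod_lp_l(x)=1/|S_k|$.

Let $N_l(x)$ be the least integer in $[k_l,|I_l|]$ with $\binom{N_l(x)}{k_l}\ge1/p_l(x)$, or $|I_l|$ if there is none. Increasing the upper index by one multiplies the binomial coefficient by at most $n$. Hence $\binom{N_l(x)}{k_l}\le n/p_l(x)$, and $\binom{N(x)}k\le M|S_k|$.

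Let $N$ be the most frequent value of $N(x)$, and let $A=\{x\in S_k:N(x)=N\}$. Then $|A|\ge|S_k|/M$, which gives both inequalities in the definition of a core.

It remains to check that $A$ is $N$-bounded. The condition for class $l$ is automatic if $N_l=|I_l|$. Otherwise, every extension that occurs in $A$ has conditional probability at least $1/\binom{N_l}{k_l}$, so each prefix has at most $\binom{N_l}{k_l}$ of them. ∎

### Proof of Lemma 5

Put $\eta=1/(4n+4)$, and suppose that $\Pr[Y\in\mathcal Q]>2\eta$. Then
$$A'=\{x\in A:\Pr[Y\in\mathcal Q\mid X=x]\ge\eta\}$$
has at least $\eta|A|$ members. Define $d(y)=\min_{z\in\mathcal Q}|y\setminus z|$. Exchanging one element of $y$ changes $d(y)$ by at most 1.

Fix $x\in A'$, condition on $X=x$, and draw the elements of $Y$ one at a time, class by class. Two choices for the next element can be coupled by a transposition, so that the resulting sets differ by at most one exchange. The Doob martingale of $d(Y)$ therefore has at most $n$ increments, each bounded by 1. Azuma's inequality gives
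$$\eta\le\Pr[d(Y)=0\mid X=x]\le\exp\Bigl(-\frac{\mathsf E[d(Y)\mid X=x]^2}{2n}\Bigr).$$
Hence $\mathsf E[d(Y)\mid X=x]\le\Delta$.

Now let $X'$ be uniform in $A'$, and let $Y'$ be a uniform subset of $X'$ of type $j$. At most $|\mathcal Q|n^{2s}$ sets $y$ of type $j$ have $d(y)=s$. Conditioning on $d(Y')$ gives
$$H(Y')\le\log(n+1)+\log|\mathcal Q|+2\Delta\log n.$$
Lemma 3 applied to $A'$ gives $2^{H(Y')}\ge\eta\binom Nj/M^2$. Together these bounds imply $|\mathcal Q|\ge\binom Nj/J$, a contradiction. ∎

### Proof of Lemma 6

Write $g_l(p)=\binom{N_l}p\gamma_l^p$, so that $W_N(j)=\prod_lg_l(j_l)$. Let $k_l^*$ maximize $g_l$ on $\{0,\dots,k_l\}$.

*Intermediate types.* Since $S$ is a down-set, Lemma 3 shows that it contains at least $\binom N{k^*}/M^2$ sets of type $k^*$. Also $\bar Z(A)\le W_N(k)$. Hence
$$W_N(k^*)/M^2\ \le\ \bar Z(S)\ \le\ M^2W_N(k)\ \le\ M^2W_N(k^*).\tag{2}$$
Each $g_l$ is log-concave. Whenever $r\le j\le k$, it follows that
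$$g_l(j_l)\ge\min\{g_l(r_l),g_l(k_l)\}\ge g_l(r_l)\,g_l(k_l)/g_l(k_l^*).$$
Multiplying over $l$ and using (2) gives
$$W_N(j)\ge W_N(r)/M^4.\tag{3}$$

*A cube of comparable weight.* We have $1\le g_l(k_l^*)\le(1+\gamma_l)^{N_l}$. So there is an integer $N_l'\in[0,N_l]$ with
$$(1+\gamma_l)^{N_l'}\le g_l(k_l^*)<(1+\gamma_l)^{N_l'+1}.$$
By (2), $\bar Z(S)\le M^2\Lambda\,C(N')$. By (1), some $r'\le N'$ satisfies
$$\max\{W(r'),C(N')\}\le\Gamma\,W_{N'}(r').$$

*The starting type.* Put $r_l=\min\{r_l',k_l^*\}$. We claim that $g_l(r_l)\ge\binom{N_l'}{r_l'}\gamma_l^{r_l'}$. If $r_l=r_l'$, this follows from $N_l\ge N_l'$. Otherwise it follows from $g_l(k_l^*)\ge(1+\gamma_l)^{N_l'}$. Thus $W_N(r)\ge W_{N'}(r')$, and
$$\bar Z(S)\le M^2\Lambda\,\Gamma\,W_N(r).\tag{4}$$

Finally, $W_N(r)/W(r)=\binom Nr/\binom{\mathbf n}r$ is the probability that a uniform set of type $N$ contains a fixed set of type $r$. It is nondecreasing in $N$ and nonincreasing in $r$. Therefore
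$$\frac{W(r)}{W_N(r)}\le\frac{W(r')}{W_{N'}(r')}\le\Gamma.\tag{5}$$
Combining (3), (4) and (5) proves the lemma. ∎

### Proof of Lemma 7

Every set in the chain belongs to $S$, because $S$ is a down-set. The expected number of copies of $z_0$ in generation 0 is
$$T\cdot\frac{W(r)}{W(r)+G}\Big/\binom{\mathbf n}r=\kappa\gamma^r.$$
Step $s$ multiplies the expectation by $\gamma_{l_s}/d_s$. The result is $\kappa\gamma^{j^t}\prod_{s\le t}1/d_s$, and this last product is the probability of the given deletion chain. ∎

### Proof of Lemma 8

Let $\zeta$ be the total value produced by one trial, and condition on the past. For a trial of the first kind, $0\le\zeta\le v$, so $\mathrm{Var}[\zeta]\le v\,\mathsf E[\zeta]$. For a trial of the second kind, the mean of $\zeta$ given $(\alpha,u)$ is constant. Hence $\mathrm{Var}[\zeta]\le\mathsf E[\alpha u^2]\le v\,\mathsf E[\zeta]$.

By independence, the conditional variance of each $V_t$ is at most $v$ times its conditional mean. Take expectations and sum over $t=0,\dots,m$, using the orthogonality of martingale increments. ∎

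### Proof of Lemma 9

A call to $\mathsf{Grow}$ accepts exactly when the process without early stopping creates at least $\kappa G/(4M^2)$ particles. We analyze that process.

*Large guesses.* Different generations have different types. By Lemma 7, the expected total number of particles is at most $\kappa\bar Z(S)$. By Markov's inequality, one call accepts with probability at most $4M^2\bar Z(S)/G$. A union bound over at most $M^2$ calls proves the first claim.

*Small guesses.* Suppose that $G\le\bar Z(S)$. Take a core $A$ with types $k$ and $N$, take $r$ from Lemma 6, and consider $\mathsf{Grow}(r,k,G)$. By the choice of $T$,
$$\kappa\,W_N(j^t)\ge32(n+1)J\qquad(0\le t\le m).\tag{6}$$

Let $Y_m$ be uniform in $A$, and let $Y_m\supset\dots\supset Y_0$ be its deletion chain. Each $Y_t$ is a uniform subset of $Y_m$ of type $j^t$. Call a set $z$ of type $j^t$ *heavy* if
$$\Pr[Y_t=z]>\frac{\kappa\gamma^{j^t}}{32(n+1)}.$$
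There are fewer than $32(n+1)/(\kappa\gamma^{j^t})$ heavy sets of this type. By (6), that number is at most $\binom N{j^t}/J$. Lemma 5 and a union bound show that the chain contains a heavy set with probability at most $1/2$.

Call a particle of generation $m$ *good* if it belongs to $A$ and its lineage contains no heavy set. Let $V$ be the number of good particles. By Lemma 7,
$$\mathsf E[V]\ge\kappa\bar Z(A)/2.$$

Give each particle, as its value, the conditional expectation of the number of its good descendants, counting a particle as its own descendant. This value depends only on its lineage. The totals over the generations form a martingale ending in $V$.

A copy of a heavy set has value 0. Now let $z\in S$ have type $j^t$ and not be heavy. By Lemma 7, there are $\kappa\gamma^{j^t}$ copies of $z$ in expectation, and together they have $\kappa\bar Z(A)\Pr[Y_t=z]$ descendants in $A$ in expectation. The value of one copy is therefore at most
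$$\frac{\bar Z(A)\Pr[Y_t=z]}{\gamma^{j^t}}\le\frac{\kappa\bar Z(A)}{32(n+1)}\le\frac{\mathsf E[V]}{16(n+1)}.$$
Lemma 8 gives $\mathrm{Var}[V]\le\mathsf E[V]^2/16$. By Chebyshev's inequality, with probability at least $3/4$,
$$V\ge\frac{\mathsf E[V]}2\ge\frac{\kappa\bar Z(A)}4\ge\frac{\kappa G}{4M^2}.$$
In that case the call accepts. ∎

### Proof of Theorem 10

*The rough count.* There are $O(n\log n)$ guesses. By Lemma 9 and the Chernoff bound, with probability at least $1-\delta'$, $\mathsf{RoughCount}$ accepts every guess $G\le\bar Z(S)$ and rejects every guess $G\ge16M^4\bar Z(S)$. By Lemma 1, its output then lies in $[Z(S)/K,\,KZ(S)]$. Call such a call *successful*. The same statement holds for every $S_{i,x}$.

*Accuracy.* One execution of steps 3–5 of Algorithm 3 makes at most $2P+1$ calls to $\mathsf{RoughCount}$. Replace the output distribution of each call by that distribution conditioned on success. This changes the law of the execution by at most $(2P+1)\delta'=1/20$ in total variation. We analyze the modified execution, conditioned on $U_0$ and at first without the limit $P$.

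Give a particle at $(i,x)$ with label $U$ the value $Z_{i,x}/U$, which lies in $[1/K,K]$. Consider the trial for a child with $Z$-value $Z'$. It produces $\langle U'/U\rangle$ particles of value $Z'/U'$, so its expected total value is $Z'/U$, whatever $U'$ is. The totals $V_0,\dots,V_n$ therefore form a martingale, and the trials are as required by Lemma 8.

We have $V_0=RZ(S)/U_0\ge R/K$, and the estimate equals $Z(S)V_n/V_0$. By Lemma 8,
$$\mathrm{Var}[V_n/V_0]\le(n+1)K/V_0\le(n+1)K^2/R\le\varepsilon^2/80.$$
So the relative error exceeds $\varepsilon/2$ with probability at most $1/20$.

Each generation has at most $KV_0\le K^2R$ particles in expectation. The limit $P$ is therefore exceeded with probability at most $1/20$. One execution thus fails with probability at most $3/20$, and taking the median reduces the failure probability to $\delta$.

*Cost.* If $\varepsilon<2^{-n}$, exhaustive search is within the stated bound. Otherwise $\log(1/\delta')$ is polynomial in $n$, and a call to $\mathsf{RoughCount}$ costs $M^2T$ times a polynomial. There are $O(n^2K^4\varepsilon^{-2}\log(2/\delta))$ calls. All numbers have polynomial bit length. Types are enumerated one at a time and both branching processes run depth first, so the space is polynomial. ∎

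### Proof of Theorem 11

Put $K'=5Me^{\sqrt n}$. We show that $\Gamma/(3K')$ queries are needed. At least one query is needed to recognize the empty family, so assume that $\Gamma>K'$.

Let $N$ attain the maximum in (1), and let $F$ be a uniform set of type $N$. Define the decoy family
$$B=\{y\subseteq[n]:\Pr[y\subseteq F]>K'/\Gamma\}.$$
It is a nonempty down-set, and it does not depend on the outcome of $F$.

Let $r$ be the type of a member $y$ of $B$. Then $r\le N$, and
$$W(r)/W_N(r)=1/\Pr[y\subseteq F]<\Gamma/K'.$$
By the choice of $N$, the other term in (1) must satisfy $C(N)/W_N(r)\ge\Gamma$. Hence $W(r)<C(N)/K'$. Summing over types and applying Lemma 1,
$$Z(B)\le MC(N)/K',\qquad Z(B\cup2^F)\ge e^{-\sqrt n}C(N)\ge5Z(B).$$
No output is within a factor 2 of both values.

Run an algorithm making at most $\tau$ queries on $B$ and on $B\cup2^F$, with the same coins. The two runs agree unless the run on $B$ queries a set $y\notin B$ with $y\subseteq F$. That run is independent of $F$, so this has probability at most $\tau K'/\Gamma$. Both runs are correct with probability at least $1/3$, and then they must disagree. Therefore $\tau\ge\Gamma/(3K')$. ∎

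### Proof of Corollary 12

There is one class, and its rounded weight tends to $\lambda=q/(1-q)$. Write $N=fn$ and $r=\rho n$ in (1). Stirling's formula and uniform continuity give
$$\lim_{n\to\infty}\frac{\log\Gamma}n=\max_{0<f\le1}\ \min_{0\le\rho\le f}\ \max\bigl\{\,h(\rho)-fh(\rho/f),\ \ fD(\rho/f\,\|\,q)\,\bigr\}.$$

For fixed $f$, the first term is 0 at $\rho=0$ and is nondecreasing in $\rho$. The second decreases to 0 on $[0,qf]$. The minimum is therefore attained at a point of $[0,qf]$ where the two terms are equal. Equality means
$$h(\rho)+\rho\log\lambda=f\log(1+\lambda),$$
that is, $f=f_q(\rho)$. The function $f_q$ is an increasing bijection from $[0,q]$ to $[0,1]$, so the limit is $\log b(q)$. Apply Theorems 10 and 11. For $q=1/2$ we have $f_q=h$, which gives the formula in the introduction. ∎

### Proof of Corollary 13

Numerically, the maximum defining $b(1/2)$ is attained near $\rho=0.126$, and $b(1/2)=1.08726\ldots<1.088$. Part 1 follows from Theorem 10 and the limit computed above, after taking complements for an up-closed family.

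For the other parts, let $\mathrm{cl}$ be a closure operator on $[n]$ and let $\mathcal P$ be a down-set, both computable in polynomial time. We reduce counting the closed sets in $\mathcal P$ to part 1.

Put $\|x\|=\sum_{i\in x}2^i$. Call $x$ *canonical* if it has the least norm among the sets with the same closure. Every closed set is the closure of exactly one canonical set. That set is found by starting from the closed set and, for $i=n,\dots,1$, deleting $i$ whenever this preserves the closure.

Subsets of canonical sets are canonical. Indeed, suppose that $y\subseteq x$, $\mathrm{cl}(y')=\mathrm{cl}(y)$ and $\|y'\|<\|y\|$. Then $y'\cup(x\setminus y)$ has the same closure as $x$ and a smaller norm. Thus
$$\{x:x\text{ is canonical and }\mathrm{cl}(x)\in\mathcal P\}$$
is a down-set of the required size with a polynomial-time membership test.

For a Horn formula, let $\mathrm{cl}$ be forward chaining with the clauses that have a positive literal. Let $\mathcal P$ be the set of solutions of the remaining clauses.

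For a graph on $[n]$, count separately the connected sets with least vertex $v$. Use the ground set $V'=\{v+1,\dots,n\}$ and $\mathcal P=2^{V'}$. Let $\mathrm{cl}(x)$ consist of the vertices of $V'$ outside the component of $v$ in the subgraph induced by $\{v\}\cup(V'\setminus x)$. This is a closure operator, and $x$ is closed exactly when $\{v\}\cup(V'\setminus x)$ is connected. Add the $n$ estimates, each computed with failure probability $\delta/n$. ∎
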